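# Approximate Strong Structural Controllability of Locally Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matchings describe the controllability of a structured system for almost all values of its parameters. Guarantees for all values are given by color change rules, and can require many more inputs. We show that on locally tree-like networks the generic answers hold for all values, up to a vanishing fraction of the state space. The systems are given by zero/nonzero/arbitrary pattern matrices with $n$ states and $O(n)$ inputs. Their graphs have $o(n)$ two-way links, and their short undirected cycles can be destroyed by deleting $o(n)$ nodes. For such systems, the worst-case rank in the Hautus test is the smaller of two matching numbers, up to $o(n)$. The driver nodes of a maximum matching, with $o(n)$ further nodes chosen from the graph alone, control $n-o(n)$ dimensions for every admissible choice of weights. If the diagonal of the pattern admits a multiple of the identity, this number of driver nodes is optimal up to $o(n)$. In that case we also determine, up to $o(n)$, the worst-case controllable dimension for a random leader set of positive density. The $o(n)$ uncontrolled dimensions cannot be avoided, since exact strong structural controllability may need a positive fraction of all nodes in addition. The proofs rest on a rank inequality for block matrices on graphs of large girth, which is uniform in the entries.

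**Index Terms.** Strong structural controllability, pattern matrices, maximum matching, controllable subspace, girth.

## I. Introduction

In a network model of the form

$$\dot x=Ax+Bu, \tag{1}$$

one usually knows much more about the positions of the nonzero entries of $A$ and $B$ than about their values. Two theories deal with this situation.

*Weak* structural controllability [2] concerns almost all values. It is decided by matchings and accessibility, and it underlies the driver node counts of Liu, Slotine and Barabási [4]. Actual weights, however, are often equal or otherwise related, and the weak theory makes no promise about them. *Strong* structural controllability [3] concerns all values. Jia, van Waarde, Trentelman and Camlibel [1] characterized it by two graph colorings, for patterns whose entries are zero, nonzero or arbitrary. The two theories can give very different answers. We will meet networks on $n$ nodes for which the first asks for one leader and the second for at least $n/16$.

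Neither theory says how much controllability special weights can destroy. The following example shows the role of cycles in this question.

**Example 1.** Take a cycle of even length $g\ge4$ and orient its edges so that sources and sinks alternate. Give every source its own input. For almost all weights the system is controllable. If the two edges entering each sink have weights $1$ and $-1$, then the matrix that maps sources to sinks is singular, and one dimension is lost. A disjoint union of such cycles on $n$ nodes loses $n/g$ dimensions.

In this example the cycles are disjoint. In a typical large sparse network most cycles are long, but they overlap, and the number of independent cycles is proportional to $n$. Each of them carries a parameter that cannot be removed by rescaling the states. The weights may also vary over arbitrarily many orders of magnitude. One might therefore expect that suitable weights destroy a positive fraction of the state space. We prove that, once a small number of leaders is added, they cannot.

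Our estimates are stated in terms of a graph parameter $\kappa$, which is $O(n/g)$ for a sparse network of girth $g$. We call networks with $\kappa=o(n)$ *locally tree-like*. The contributions are as follows.

1. We show that the rank of a block matrix with blocks of size at most $s$ changes by at most $32s\kappa$ when opposite blocks are multiplied by reciprocal scalars. No assumption is made on the entries.
2. For networks without two-way links, we determine the worst-case rank in the Hautus test to within $32\kappa$. The answer is obtained by replacing the two colorings of [1] by two matchings. The order of the error is optimal.
3. For networks without loops, two-way links or uncertain edges, we show that all realizations have the same $L$-step controllable dimension, to within $64L\kappa$. The same holds for target controllability. A corresponding lower bound holds for every pattern.
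4. For locally tree-like networks with $o(n)$ two-way links, we show that the driver nodes of a maximum matching and $o(n)$ further nodes control $n-o(n)$ dimensions for all weights. This covers directed Erdős–Rényi graphs of constant mean degree, even if the weights are chosen after the graph and the leaders.
5. If in addition the diagonal admits a multiple of the identity, we show that this number of leaders is optimal up to $o(n)$. We then also give a formula, accurate to $o(n)$, for the worst-case controllable dimension under random leaders of positive density.

All results concern ranks. We do not study control energy, which admits no uniform bound over a pattern class.

Section II fixes notation, and Section III states the problem. The results are given in Section IV and compared with earlier work in Section V. Section VI contains the proofs, and Section VII concludes.

## II. Preliminaries

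We use the pattern matrices of [1]. The pattern class $\mathcal P(\mathcal M)$ of $\mathcal M\in\{0,\ast,?\}^{p\times q}$ consists of the real matrices that vanish at the positions marked $0$ and are nonzero at those marked $\ast$. Entries marked $?$ are unrestricted. For a square pattern $\mathcal A$, the pattern $\bar{\mathcal A}$ is obtained by turning each diagonal $0$ into $\ast$ and each other diagonal symbol into $?$.

For $p\le q$, the directed graph $G(\mathcal M)$ has nodes $1,\dots,q$, and an edge $(j,i)$ whenever $\mathcal M_{ij}\ne0$. This edge is called *solid* if $\mathcal M_{ij}=\ast$. A *matching* of $\mathcal M$ is a set of $\ast$ entries in distinct rows and distinct columns. Its largest size is denoted by $\nu(\mathcal M)$.

The color change rule of [1] starts with all nodes white. A node with exactly one white out-neighbor colors that neighbor black, provided the edge to it is solid. The graph is *colorable* if the nodes $1,\dots,p$ all become black.

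A *two-way link* of a directed graph $G$ is an unordered pair of distinct nodes joined by edges in both directions. The *girth* $g(G)$ is the length of a shortest cycle in the simple undirected graph obtained by ignoring loops and directions. A two-way link counts as one edge of that graph, and a forest has infinite girth.

**Definition 2.** Let $G$ be a directed graph with node set $V$ and $\beta$ two-way links. Put $N=|V|+2\beta$ and

$$\kappa(G)=\min_{X\subseteq V}\left(|X|+\frac{N}{g(G-X)}\right).$$

For a sequence of graphs with $N=\Theta(n)$, we have $\kappa=o(n)$ exactly when, for each fixed $\ell$, all undirected cycles of length at most $\ell$ can be destroyed by deleting $o(n)$ nodes. Note also that

$$G\text{ has at most }\kappa(G)\text{ node-disjoint cycles of length at least }3, \tag{2}$$

since each such cycle meets $X$ or has at least $g(G-X)$ nodes.

Finally, $Y^*$ denotes the adjoint of $Y$, and $\preceq$ is the order of Hermitian matrices.

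## III. Problem formulation

Let $\mathcal A\in\{0,\ast,?\}^{n\times n}$ and $\mathcal B\in\{0,\ast,?\}^{n\times m}$, where $m=0$ is allowed. A *realization* of the structured system $(\mathcal A,\mathcal B)$ is a pair $(A,B)\in\mathcal P(\mathcal A)\times\mathcal P(\mathcal B)$. The graph $G([\mathcal A\ \ \mathcal B])$ has $n$ state nodes and $m$ input nodes. From now on, $\kappa$ and $\beta$ refer to this graph unless another is named. Edges marked $?$ count in both parameters.

The system is *strongly structurally controllable* if all realizations are controllable. By [1], this is equivalent to colorability of both $G([\mathcal A\ \ \mathcal B])$ and $G([\bar{\mathcal A}\ \ \mathcal B])$. We measure the failure of this property in two ways.

The first measure is

$$\rho=\min\big\{\operatorname{rank}[A-\lambda I\ \ B]\ :\ (A,B)\text{ a realization},\ \lambda\in\mathbb C\big\}.$$

By the Hautus test, $n-\rho$ is the number of extra inputs that the worst realization needs, if these may be designed with knowledge of the weights.

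The second measure concerns inputs placed without such knowledge. For a set $S$ of state nodes, called *leaders*, form $\mathcal B_S$ by appending to $\mathcal B$ one column for each $i\in S$, with $\ast$ in row $i$ and zeros elsewhere. Write

$$\mathcal R_L(A,B)=[B\ \ AB\ \cdots\ A^{L-1}B],$$

and let

$$d(S)=\min\big\{\operatorname{rank}\mathcal R_n(A,B)\ :\ A\in\mathcal P(\mathcal A),\ B\in\mathcal P(\mathcal B_S)\big\}.$$

This number is known as the dimension of the strongly structurally controllable subspace [10].

**Problem 3.** Estimate $\rho$ and $d(S)$ from the graph, with an error that is $o(n)$ on locally tree-like networks. Find the number of leaders needed to achieve $d(S)=n-o(n)$.

## IV. Main results

We first state an algebraic result. We then apply it to the Hautus matrix and to the Kalman matrix, and finally derive graph theoretic bounds for $d(S)$.

A *block matrix on* a directed graph $G$ is a complex matrix $M=(M_{uv})$ with one block row and one block column for each node, such that $M_{uv}=0$ unless $u=v$ or $(v,u)$ is an edge. Blocks may be rectangular or empty. A *twist* is a family of nonzero complex numbers $\omega_{uv}$ with $\omega_{uu}=1$ and $\omega_{uv}\omega_{vu}=1$. We write $M^\omega=(\omega_{uv}M_{uv})$.

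On a tree, a twist amounts to rescaling rows and columns, and so preserves the rank. The first theorem extends this to all graphs.

**Theorem 4.** *Let $M$ be a block matrix on $G$ whose blocks have at most $s$ rows and at most $s$ columns. For every twist $\omega$,*

$$|\operatorname{rank}M-\operatorname{rank}M^\omega|\le 32\,s\,\kappa(G).$$

The constant does not depend on the entries of $M$ or on $\omega$. This uniformity lets us draw conclusions about an entire pattern class. The first conclusion is a counterpart of the two-coloring test of [1].

**Theorem 5.** *Let $\nu=\min\{\nu([\mathcal A\ \ \mathcal B]),\ \nu([\bar{\mathcal A}\ \ \mathcal B])\}$. Then*

$$\nu-32\kappa-2\beta\ \le\ \rho\ \le\ \nu .$$

In Example 1 we have $\beta=0$, $\kappa\le n/g$, $\nu=n$ and $\rho\le n-n/g$. Hence the term $32\kappa$ is optimal up to its constant.

Theorem 5 treats one eigenvalue at a time. It does not bound the uncontrollable dimension, which may be spread over many eigenvalues. For that purpose we compare Kalman matrices.

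Call a real pair $(A_0,B_0)$ a *skeleton* of $(\mathcal A,\mathcal B)$ if its nonzero entries all lie at $\ast$ positions and

$$(A_0)_{ij}(A_0)_{ji}=0\quad\text{for all }i,j.$$

Thus a skeleton selects solid edges, with no loops and no two opposite edges, and gives them any weights. It need not be a realization. For a set $T$ of target state nodes, let $C_T$ consist of the corresponding rows of the identity matrix.

**Theorem 6.** *Let $(A,B)$ be any realization and $(A_0,B_0)$ any skeleton of $(\mathcal A,\mathcal B)$. For every target set $T$ and every integer $L\ge1$,*

$$\operatorname{rank}C_T\mathcal R_L(A,B)\ \ge\ \operatorname{rank}C_T\mathcal R_L(A_0,B_0)-64L\kappa .$$

Suppose that the graph has no loops, no two-way links and no edges marked $?$. Then every realization is a skeleton. In this case the theorem says that *every* realization attains the generic rank of $C_T\mathcal R_L$ to within $64L\kappa$.

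We next turn to the full controllable subspace. Let $h(S)$ be the largest number of state nodes of $G([\mathcal A\ \ \mathcal B_S])$ that can be covered by a node-disjoint family of

- solid directed paths starting at input nodes, and
- solid directed cycles of length at least $3$.

Families of paths and cycles of this kind describe the *generic* controllable dimension in Hosoe's theorem [5].

**Theorem 7.** *Let $L\ge1$ be an integer.*

1. *There is a leader set $S$ with $|S|\le n/L+\kappa$ and*
$$d(S)\ge h(\varnothing)-128L\kappa .$$
2. *If $S$ contains each state node independently with probability $\delta>0$, then*
$$\mathbb E\,d(S)\ \ge\ \mathbb E\,h(S)-\frac{2n}{\sqrt{\delta L}}-129L\kappa .$$
3. *If the diagonal of $\mathcal A$ does not contain both a $0$ and a $\ast$, then $d(S)\le h(S)+2\beta$ for every $S$.*

Statements 1 and 2 hold for all patterns. In particular, they apply to undirected networks, including those with symmetric or Laplacian state matrices. The condition in statement 3 says that the diagonal admits a multiple of the identity. It holds for the zero diagonal, the nonzero diagonal of [6], and the arbitrary diagonal of [8].

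Assume this condition, let $\kappa+\beta=o(n)$, and fix $\delta$. Let $L\to\infty$ so slowly that $L\kappa=o(n)$. Then $h(S)+2\beta-d(S)$ is nonnegative and has expectation $o(n)$. By Markov's inequality,

$$d(S)=h(S)+o(n)$$

with probability tending to one.

To count leaders, let $\nu_0$ be the largest size of a matching of $[\mathcal A\ \ \mathcal B]$ that uses no diagonal entry of $\mathcal A$. The $n-\nu_0$ rows missed by such a matching are its *driver nodes*, as in [4].

**Corollary 8.** *For every integer $L\ge1$, one can compute in polynomial time a leader set $S$ that consists of the $n-\nu_0$ driver nodes and at most $n/L+\kappa+\beta$ other nodes, and satisfies*

$$d(S)\ge n-128L\kappa .$$

*Conversely, if the diagonal of $\mathcal A$ does not contain both a $0$ and a $\ast$, then $d(S)\le\nu_0+|S|$ for every $S$.*

Hence, under the diagonal condition and for $\kappa+\beta=o(n)$, the number of leaders asked for in Problem 3 is $n-\nu_0+o(n)$. Any particular realization can then be made exactly controllable with $o(n)$ more leaders, since each missing dimension costs at most one. Only these last leaders depend on the weights.

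**Corollary 9.** *Fix $c>0$, and let each ordered pair of distinct nodes in $\{1,\dots,n\}$ be an edge independently with probability $c/n$. Let $\mathcal A$ have $\ast$ on these edges, $?$ on the diagonal and $0$ elsewhere, and let $m=0$. With probability tending to one, the driver nodes together with $O(n/\sqrt{\log n})$ other nodes form a set $S$ with*

$$d(S)\ge n-O\big(n/\sqrt{\log n}\big).$$

The last example shows that neither the lost dimensions nor the added leaders can be dispensed with.

**Example 10.** For large primes $q\equiv1\pmod 4$, the graphs $X^{5,q}$ of [23] are connected $6$-regular Cayley graphs of $\mathrm{PSL}_2(q)$ or $\mathrm{PGL}_2(q)$, generated by three elements and their inverses. They have an even number $n=\Theta(q^3)$ of nodes, girth $\Omega(\log n)$, and second largest eigenvalue at most $2\sqrt5$.

Orient the edges along the three generators. Let $\mathcal A$ have $\ast$ on these edges and $0$ elsewhere, and let $m=0$. Then $\beta=0$ and $\kappa=O(n/\log n)$. The edges of one generator cover all nodes by disjoint cycles, so $\nu_0=n$. We obtain the following picture.

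- Almost every realization is controllable from one leader, by [2].
- Every realization is controllable with $O(n/\log n)$ inputs designed for it, by Theorem 5.
- One fixed set of $O(n/\sqrt{\log n})$ leaders controls $n-O(n/\sqrt{\log n})$ dimensions of every realization, by Corollary 8.

In contrast, $d(S)=n$ requires $|S|\ge n/16$. To see this, apply the color change rule to $G([\bar{\mathcal A}\ \ \mathcal B_S])$. Call a black state node *active* if it has a white out-neighbor. Every state node has a loop, so a white state node can color only itself, and it is then inactive. A black state node becomes inactive when it colors another node. Hence there are never more than $|S|$ active nodes.

When exactly $n/2$ nodes are black, the eigenvalue bound gives at least $(6-2\sqrt5)n/4$ edges between black and white state nodes. All in-degrees and out-degrees in $G(\mathcal A)$ equal $3$, so half of these edges leave the black set. There are therefore at least $(6-2\sqrt5)n/24>n/16$ active nodes.

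Finally, a single leader $v$ has $h(\{v\})=n$ but $d(\{v\})=O(n^{2/3})$. Indeed, give all edges weight one. The degree of the minimal polynomial of $A$ is then at most the sum of the dimensions of the irreducible representations of the group. There are $O(q)$ of these, and their squared dimensions sum to $n$. By the Cauchy–Schwarz inequality, the degree is $O(q^2)$.

## V. Discussion of existing results

### A. Graph theoretic conditions

The results of Lin [2] and Hosoe [5], and the driver node count of [4], hold outside an exceptional algebraic set of weights. Theorems 5–7 bound what can happen on that set.

Two objections to the count in [4] are relevant here. Cowan *et al.* [6] observed that generic self-loops make one input sufficient. Yuan *et al.* [7] pointed out that special weights, such as identical ones, call for an analysis of eigenvalue multiplicities. For locally tree-like networks with few two-way links, Corollary 8 answers both. When the self-loops are unknown, the matching count is the worst-case requirement up to $o(n)$, taken over all self-loops and all nonzero edge weights.

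The color change rules of [1], [8], [9] decide whether $d(S)=n$ on any graph. When they fail, the nodes colored by zero forcing still give a lower bound on $d(S)$ [10]. The argument in Example 10 shows that such a coloring can stop before reaching half of the nodes although $d(S)=n-o(n)$. Bounds based on distances [10], [11] need further assumptions on the weights, such as positivity. A sufficient condition for output controllability of general patterns is given in [12]. Theorem 6 is of a different type: it allows an error, and in exchange it reaches the generic rank of any skeleton.

### B. Algebraic conditions

The rank of sparse *random* matrices has been determined asymptotically in [13], [14], and is closely related to matching numbers. In [14] the nonzero entries are arbitrary, but they are prescribed before the graph is drawn. Strong structural controllability requires the opposite order, because the bad weights depend on the graph. Our bounds hold for every graph and all weights at once.

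The comparison of a finite matrix with an operator on a covering space goes back to Lück's approximation theorem [15]. That theorem concerns a fixed matrix lifted to a tower of covers. Theorem 4 rests on an estimate of this kind that has a rate and is uniform over all complex entries. Twists of block matrices on graphs were studied by Friedman [19]. Families of disjoint paths were used in [16] to bound spectral atoms on infinite trees.

The idea of rescaling a matrix before estimating its rank from traces is taken from the rank bounds for design matrices of Barak, Dvir, Wigderson and Yehudayoff [17], and their block version [18]. Those bounds use a doubly stochastic scaling and low moments. We choose the scaling by minimizing a determinant on the universal cover, which lets us use all moments up to the girth. We also rely on a theorem of Linnell [20], [21], stated below. The resolvent recursion on a tree and the Chebyshev test polynomial are standard tools.

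## VI. Proofs

### A. Proof of Theorem 4

The main work is contained in the following lemma.

**Lemma 11.** *Let $\Gamma$ be a finite simple bipartite graph with no cycle of length less than $g$, where $g\ge3$. Let $M=(M_{uv})$ be a complex matrix whose block rows and block columns are indexed by the two classes of $\Gamma$, with $M_{uv}=0$ unless $uv$ is an edge. Let $D$ be the number of rows of $M$ plus the number of columns. If $M'$ is obtained by multiplying each block of $M$ by a nonzero scalar, then*

$$\operatorname{rank}M\ge\operatorname{rank}M'-\frac{16D}{g}.$$

*Proof.* We may assume that $\Gamma$ is connected and $D>0$. Let $r$ be the largest odd integer with $2r-2<g$. Then $g\le2r+2\le4r$, so it suffices to prove the inequality with error $4D/r$. This is trivial for $r\le3$. Assume therefore that $r\ge5$, and put

$$\theta=\frac2r<\frac12,\qquad H=\begin{bmatrix}0&M\\M^*&0\end{bmatrix}.$$

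We regard $H$ as a Hermitian block matrix indexed by all nodes of $\Gamma$.

*Step 1: the universal cover.* Let $\tilde\Gamma$ be the universal covering tree of $\Gamma$. Its group of deck transformations is a free group $\mathbb F$. Attach to each node of $\tilde\Gamma$ a copy of the coordinate space of the node below it, and take the Hilbert direct sum. A block matrix $Y$ supported on the edges and the diagonal of $\Gamma$ lifts to a bounded operator $\tilde Y$ on this space.

The bounded operators commuting with $\mathbb F$ form a von Neumann algebra with the trace

$$\tau(Z)=\sum_{v\in\Gamma}\operatorname{tr}Z_{\tilde v\tilde v},\qquad \tau(I)=D,$$

where $\tilde v$ is any lift of $v$. The $\tau$-dimension of a closed invariant subspace is the trace of its orthogonal projection. We use two known facts.

**(F1)** For invertible $Z$ in this algebra, let $\ell(Z)=\frac12\tau(\log Z^*Z)$ be the logarithm of the Fuglede–Kadison determinant [22]. Then $\ell(Z_1Z_2)=\ell(Z_1)+\ell(Z_2)$. Moreover, $\ell$ is smooth, and its derivative at $Z$ in the direction $E$ is $\operatorname{Re}\tau(Z^{-1}E)$. Multiplication of an operator by invertible elements does not change the $\tau$-dimension of its kernel.

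**(F2)** Let $\gamma_1,\dots,\gamma_k$ be free generators of $\mathbb F$, acting by translation on $\ell^2(\mathbb F)$, and let $M_0,\dots,M_k$ be complex matrices of equal size. By Linnell's theorem [20], [21], the von Neumann rank of $M_0\otimes I+\sum_jM_j\otimes\gamma_j$ equals the inner rank of $M_0+\sum_jM_jz_j$ in noncommuting variables $z_j$. The inner rank is the least intermediate dimension in a factorization into two polynomial matrices. Substituting numbers in such a factorization shows that it is at least $\operatorname{rank}(M_0+\sum_jz_jM_j)$ for every $z\in\mathbb C^k$.

Choose a spanning tree of $\Gamma$. Let $M_0$ contain the blocks of $M$ on that tree, and let $M_j$ contain the block on the $j$th remaining edge. The lift of $M$ is then the operator in (F2). After rescaling the block rows and block columns of $M'$, we may assume that $M'$ agrees with $M$ on the spanning tree. Thus $M'=M_0+\sum_jz_jM_j$ for some $z$. If $\alpha$ denotes the $\tau$-dimension of $\ker\tilde H$, then (F2) gives

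$$\alpha\le D-2\operatorname{rank}M'.$$

Since $\dim\ker H=D-2\operatorname{rank}M$, it remains to prove

$$\dim\ker H\le\alpha+4\theta D. \tag{3}$$

We may assume that $\alpha<(1-2\theta)D$, as otherwise (3) is clear.

*Step 2: choice of a scaling.* For a positive definite block diagonal matrix $Q=\operatorname{diag}(Q_v)$, put

$$K=Q^{-1/2}HQ^{-1/2},\qquad F(Q)=\ell(\tilde Q+\mathrm i\tilde H).$$

Let $R_v$ be the diagonal block of $(I+\mathrm i\tilde K)^{-1}$ at $\tilde v$. We have

$$(I+\mathrm i\tilde K)^{-1}=(I+\tilde K^2)^{-1}-\mathrm i\tilde K(I+\tilde K^2)^{-1}.$$

The last term interchanges the two classes of the bipartite tree, so its diagonal blocks vanish. Hence $R_v$ is a diagonal block of $(I+\tilde K^2)^{-1}$, and is positive definite.

By (F1), the derivative of $F$ in a Hermitian direction $\operatorname{diag}(E_v)$ is

$$\sum_v\operatorname{tr}(W_vE_v),\qquad W_v=Q_v^{-1/2}R_vQ_v^{-1/2}\succ0. \tag{4}$$

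In particular, $F$ is increasing in $Q$. Also,

$$F(Q)=\log\det Q+\tfrac12\tau\big(\log(I+\tilde K^2)\big)\ge\log\det Q. \tag{5}$$

For positive definite block diagonal $P$ and $\varepsilon>0$, define

$$\Phi(P,\varepsilon)=F(P+\varepsilon I)-\theta\log\det P-(\alpha+\theta D)\log\varepsilon .$$

We claim that $\Phi$ attains a minimum. Let $\sigma$ be the spectral measure of $\tilde H$ with respect to $\tau$. It has compact support, total mass $D$, and mass $\alpha$ at zero. Since

$$F(\varepsilon I)=\int\log|\varepsilon+\mathrm ix|\,d\sigma(x),$$

dominated convergence shows that $F(\varepsilon I)/\log\varepsilon$ tends to $\alpha$ as $\varepsilon\to0$, and to $D$ as $\varepsilon\to\infty$. Put

$$\psi(\varepsilon)=(1-\theta)F(\varepsilon I)-(\alpha+\theta D)\log\varepsilon .$$

Then $\psi(\varepsilon)/\log\varepsilon$ tends to $-\theta(\alpha+D)<0$ as $\varepsilon\to0$, and to $(1-2\theta)D-\alpha>0$ as $\varepsilon\to\infty$. So $\psi\to+\infty$ at both ends.

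Monotonicity and (5) give

$$F(P+\varepsilon I)\ge\theta\log\det(P+\varepsilon I)+(1-\theta)F(\varepsilon I),$$

and therefore

$$\Phi(P,\varepsilon)\ge\theta\log\det(I+\varepsilon P^{-1})+\psi(\varepsilon).$$

The first term on the right is nonnegative. On a sublevel set of $\Phi$, the number $\varepsilon$ thus stays in a compact subset of $(0,\infty)$, and the eigenvalues of $P$ stay away from zero. By (5) we also have

$$\Phi(P,\varepsilon)\ge(1-\theta)\log\det P-(\alpha+\theta D)\log\varepsilon ,$$

so these eigenvalues are bounded above as well. The sublevel sets are compact, which proves the claim.

Fix a minimizer $(P,\varepsilon)$, and from now on let $Q=P+\varepsilon I$. By (4), the first order conditions are

$$W_v=\theta P_v^{-1}\ \text{ for all }v,\qquad \varepsilon\sum_v\operatorname{tr}W_v=\alpha+\theta D .$$

Since $P_v$ and $Q_v$ commute, we get $R_v=\theta Q_vP_v^{-1}=\theta I+\varepsilon W_v$. Consequently,

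$$R_v\succeq\theta I\quad\text{for all }v, \tag{6}$$

$$\tau\big((I+\tilde K^2)^{-1}\big)=\sum_v\operatorname{tr}R_v=\alpha+2\theta D. \tag{7}$$

*Step 3: the scaled operator has norm at most $r$.* In this step $u,v,w$ denote nodes of $\tilde\Gamma$. For adjacent $u$ and $v$, restrict $I+\mathrm i\tilde K$ to the component of $\tilde\Gamma-u$ that contains $v$. Let $R_{v\to u}$ be the diagonal block at $v$ of the inverse of this restriction. It is positive definite, by the same argument as for $R_v$. As $\tilde\Gamma$ is a tree, taking Schur complements gives

$$R_v^{-1}=I+\sum_{w\sim v}\tilde K_{vw}R_{w\to v}\tilde K_{vw}^*,$$

$$R_{v\to u}^{-1}=I+\sum_{w\sim v,\ w\ne u}\tilde K_{vw}R_{w\to v}\tilde K_{vw}^* .$$

Comparing the two formulas and using (6), we find that $R_{v\to u}\succeq R_v\succeq\theta I$ for all adjacent $u,v$. Inserting this in the first formula yields

$$\theta\sum_{w\sim v}\tilde K_{vw}\tilde K_{vw}^*\preceq R_v^{-1}\preceq\theta^{-1}I. \tag{8}$$

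Choose a root of $\tilde\Gamma$ and write $\tilde K=U+U^*$, where $U$ contains the blocks $\tilde K_{vw}$ for which $w$ is a child of $v$. Each node has at most one parent, so $UU^*$ is block diagonal. By (8), its norm is at most $\theta^{-2}$. Hence

$$\|\tilde K\|\le2/\theta=r. \tag{9}$$

*Step 4: return to the finite graph.* Let $T_r$ be the Chebyshev polynomial of degree $r$. Since $r$ is odd,

$$f(x)=\left(\frac{T_r(x/r)}{x}\right)^2$$

is a polynomial of degree $2r-2$. It is nonnegative on $\mathbb R$, and $f(0)=1$. From $|T_r(\sin t)|=|\sin rt|\le\min\{1,r|\sin t|\}$ we obtain

$$f(x)\le\min\{1,x^{-2}\}\le\frac{2}{1+x^2}\qquad(0<|x|\le r). \tag{10}$$

A closed walk in $\Gamma$ of length less than $g$ stays in a tree, and hence lifts to a closed walk in $\tilde\Gamma$. Expanding traces of powers as sums over closed walks therefore gives $\operatorname{tr}f(K)=\tau(f(\tilde K))$.

Let $\sigma_K$ be the spectral measure of $\tilde K$. By (F1), it has mass $\alpha$ at zero. Using (9), (10) and then (7), we conclude that

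$$\dim\ker H=\dim\ker K\le\operatorname{tr}f(K)=\int f\,d\sigma_K\le\alpha+\int_{x\ne0}\frac{2\,d\sigma_K(x)}{1+x^2}=\alpha+4\theta D .$$

This is (3). ∎

*Proof of Theorem 4.* We first show that

$$\operatorname{rank}M\ge\operatorname{rank}M^\omega-\frac{32sN}{g(G)}. \tag{11}$$

Consider the equations $Mx=0$. For each two-way link $\{u,v\}$, introduce new vector variables $y_{uv}$ and $y_{vu}$, together with the equations

$$y_{uv}-x_v=0,\qquad y_{vu}-x_u=0. \tag{12}$$

In block row $u$ replace $M_{uv}x_v$ by $M_{uv}y_{uv}$, and in block row $v$ replace $M_{vu}x_u$ by $M_{vu}y_{vu}$. The matrix $\hat M$ of the new system has the same kernel dimension as $M$. It has at most $sN$ rows and at most $sN$ columns.

Let the block column $\mathsf c_u$ of $\hat M$ consist of $x_u$ and all the variables $y_{uv}$. Let $\mathsf r_u$ be the modified block row $u$, and let $\mathsf r_{\{u,v\}}$ consist of both equations in (12). The nonzero blocks of $\hat M$ lie on the bipartite graph $\Gamma$ with the following edges:

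- $\mathsf r_u\mathsf c_u$ for every node $u$;
- $\mathsf r_u\mathsf c_v$ for every edge $(v,u)$, $v\ne u$, that is not part of a two-way link;
- $\mathsf r_{\{u,v\}}\mathsf c_u$ and $\mathsf r_{\{u,v\}}\mathsf c_v$ for every two-way link.

Contracting the disjoint edges $\mathsf r_u\mathsf c_u$ produces a subdivision of the simple graph underlying $G$. Hence $\Gamma$ has girth at least $g(G)$.

Now multiply each block $(\mathsf r_u,\mathsf c_v)$ of the second kind by $\omega_{uv}$. For each two-way link, fix an order $u,v$ of its nodes and multiply the block $(\mathsf r_{\{u,v\}},\mathsf c_v)$ by $\omega_{uv}$. This changes (12) into $y_{uv}=\omega_{uv}x_v$ and $y_{vu}=\omega_{vu}x_u$. The resulting matrix $\hat M'$ therefore has the same kernel dimension as $M^\omega$. Lemma 11, applied to $\hat M$ and $\hat M'$ with $D\le2sN$, gives (11). If $g(G)=\infty$, let $g\to\infty$ in the lemma.

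Finally, let $X$ attain the minimum in Definition 2, and delete the block rows and block columns indexed by $X$. This does not increase the rank of $M$, and it decreases the rank of $M^\omega$ by at most $2s|X|$. Applying (11) on $G-X$ gives

$$\operatorname{rank}M\ge\operatorname{rank}M^\omega-2s|X|-\frac{32sN}{g(G-X)}\ge\operatorname{rank}M^\omega-32s\kappa(G).$$

The opposite inequality follows because $M$ is a twist of $M^\omega$. ∎

### B. Proof of Theorem 5

The rank of a matrix is at most the largest number of its nonzero entries that lie in distinct rows and columns. Setting all $?$ entries to zero and taking $\lambda=0$ therefore gives $\rho\le\nu([\mathcal A\ \ \mathcal B])$.

Next, set $A_{ii}=1$ whenever $\mathcal A_{ii}\ne0$, set all remaining $?$ entries to zero, and take $\lambda=1$. The nonzero entries of $[A-I\ \ B]$ then lie at $\ast$ positions of $[\bar{\mathcal A}\ \ \mathcal B]$. Hence $\rho\le\nu$.

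For the lower bound, fix a realization and $\lambda\in\mathbb C$, and put $M=[A-\lambda I\ \ B]$. This is a block matrix on $G([\mathcal A\ \ \mathcal B])$ with $s=1$, in which input nodes have empty block rows. If $\lambda=0$, then $M$ is nonzero at all $\ast$ positions of $[\mathcal A\ \ \mathcal B]$. If $\lambda\ne0$, it is nonzero at all $\ast$ positions of $[\bar{\mathcal A}\ \ \mathcal B]$. In either case we can select $\nu$ nonzero entries of $M$ in distinct rows and columns.

Choose one node from each two-way link and discard its row and column. At least $\nu-2\beta$ selected entries remain. Consider the minor of $M^\omega$ on their rows and columns. It involves no two-way link, so the numbers $\omega_{ij}$ at its nonzero entries with $i\ne j$ can be chosen independently.

The minor is a polynomial in these numbers. Two different nonzero terms of its determinant expansion give different monomials, because any row $i$ not represented in the monomial must use the entry $(i,i)$. The selected entries give a nonzero term, so the polynomial is nonzero. Hence $\operatorname{rank}M^\omega\ge\nu-2\beta$ for some twist $\omega$. Theorem 4 completes the proof. ∎

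### C. Proof of Theorem 6

Consider the linear equations

$$x(k+1)=Ax(k)+Bu(k)\quad(0\le k<L),\qquad C_Tx(L)=0,$$

where $x(0)=0$. Let $M(A,B)$ be their coefficient matrix in the unknowns $x(1),\dots,x(L)$ and $u(0),\dots,u(L-1)$. The inputs determine the states, so

$$\dim\ker M(A,B)=Lm-\operatorname{rank}C_T\mathcal R_L(A,B).$$

Group the unknowns and the equations by node. Then $M(A,B)$ is a block matrix on $G([\mathcal A\ \ \mathcal B])$ whose blocks have $L$ columns and at most $L+1\le2L$ rows. Its block $(i,j)$, for $i\ne j$, is linear in the entry $[A\ \ B]_{ij}$. Thus $M(A,B)^\omega=M(A^\omega,B^\omega)$, where $[A^\omega\ \ B^\omega]=[A\ \ B]^\omega$. By Theorem 4, every twist satisfies

$$\operatorname{rank}C_T\mathcal R_L(A,B)\ge\operatorname{rank}C_T\mathcal R_L(A^\omega,B^\omega)-64L\kappa. \tag{13}$$

Let $t>0$. At each position $(i,j)$ where $[A_0\ \ B_0]$ is nonzero, put

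$$\omega_{ij}=t\,\frac{[A_0\ \ B_0]_{ij}}{[A\ \ B]_{ij}},\qquad\omega_{ji}=\omega_{ij}^{-1},$$

and let all other values of $\omega$ equal one. The denominators are nonzero because these are $\ast$ positions. The definition is consistent because a skeleton has no loops and no opposite edges.

All other entries of $[A^\omega\ \ B^\omega]$ remain bounded as $t\to\infty$. Therefore

$$t^{-1}[A^\omega\ \ B^\omega]\longrightarrow[A_0\ \ B_0].$$

Dividing a pair by $t$ only rescales the block columns of $\mathcal R_L$. Since rank is lower semicontinuous, for large $t$ we have

$$\operatorname{rank}C_T\mathcal R_L(A^\omega,B^\omega)\ge\operatorname{rank}C_T\mathcal R_L(A_0,B_0).$$

Together with (13), this proves the theorem. ∎

### D. Proof of Theorem 7

Call a solid directed path a *short stem* if it starts at an input node and contains at most $L$ state nodes. We need the following consequence of Theorem 6.

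**Lemma 12.** *If node-disjoint short stems of $G([\mathcal A\ \ \mathcal B_S])$ cover $p$ state nodes, then $d(S)\ge p-128L\kappa$.*

*Proof.* Give the edges of the stems weight one and all other edges weight zero. This defines a skeleton $(A_0,B_0)$ of $(\mathcal A,\mathcal B_S)$. The columns of $\mathcal R_L(A_0,B_0)$ include the unit vectors of the $p$ covered nodes.

Adding leaders creates no cycles and no two-way links, and it at most doubles $N$. Hence the parameter of the enlarged graph is at most $2\kappa$. Now apply Theorem 6 with all state nodes as targets, and use $\operatorname{rank}\mathcal R_n\ge\operatorname{rank}\mathcal R_L$. ∎

*Proof of statement 1.* Take a family of paths and cycles attaining $h(\varnothing)$. Cut its members into consecutive paths with at most $L$ state nodes each. Whenever a piece does not start at an input node, make its first node a leader.

A path with $k$ state nodes needs at most $k/L$ leaders, and a cycle with $k$ nodes needs at most $k/L+1$. By (2), we have $|S|\le n/L+\kappa$. The pieces, with their input nodes, are disjoint short stems covering $h(\varnothing)$ state nodes. Lemma 12 gives the result.

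*Proof of statement 2.* Put $\eta=(\delta L)^{-1/2}$. We may assume that $\eta<1$, since the bound is trivial otherwise.

Delete each element of $S$ independently with probability $\eta$. In a family attaining $h(S)$, every cycle remains available, and every path keeps its input node with probability at least $1-\eta$. A random set $S_1$ of density $(1-\eta)\delta$ therefore satisfies

$$\mathbb E\,h(S_1)\ge\mathbb E\,h(S)-\eta n. \tag{14}$$

Now generate $S$ as $S_1\cup S_2$, where $S_2$ is independent of $S_1$ and has density

$$\frac{\eta\delta}{1-(1-\eta)\delta}\ge\eta\delta .$$

Condition on $S_1$, and fix a family attaining $h(S_1)$. Discard its cycles with fewer than $L$ nodes. By (2), this loses at most $L\kappa$ nodes.

Call a remaining state node *good* if it is among the first $L$ state nodes of a path, or if $S_2$ contains the node itself or one of its $L-1$ predecessors in the family. A node fails to be good with probability at most

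$$(1-\eta\delta)^L\le\frac1{\eta\delta L}=\eta .$$

Cut the paths and cycles immediately before each node of $S_2$, and discard the cycles that were not cut. Attach each node of $S_2$ to its own input node. A path that already starts with this input node is left as it is. Keeping the first $L$ state nodes of each piece gives disjoint short stems that cover all good nodes. By Lemma 12,

$$\mathbb E\,d(S)\ge\mathbb E\,h(S_1)-L\kappa-\eta n-128L\kappa .$$

Combining this with (14) proves statement 2.

*Proof of statement 3.* By assumption, there is $c\in\{0,1\}$ such that every diagonal entry of $A$ may be set to $c$. Do so, and set all other $?$ entries of $A$ and $B$ to zero. The pair $(A,B)$ has the same controllable subspace as $(A-cI,B)$, whose graph has only solid edges and no loops.

By Hosoe's theorem [5], the largest controllable dimension among all pairs with a given graph is the largest number of input-accessible state nodes covered by node-disjoint cycles and paths starting at input nodes. In our graph, the cycles of length $2$ in such a family cover at most $2\beta$ nodes. The other members cover at most $h(S)$ state nodes. Hence $d(S)\le h(S)+2\beta$. ∎

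### E. Proofs of Corollaries 8 and 9

*Proof of Corollary 8.* Compute a matching that attains $\nu_0$. Its edges have distinct heads and distinct tails, and none is a loop. They therefore partition the state nodes among disjoint solid paths and cycles, where a path may consist of a single node. Each path starts at an input node or at a driver node. By (2), there are at most $\kappa+\beta$ cycles.

Make the driver nodes leaders, and cut the paths and cycles as in the proof of statement 1 of Theorem 7. This uses at most $n/L+\kappa+\beta$ further leaders and covers all state nodes by disjoint short stems. Lemma 12 gives the lower bound.

For the converse, take the realization of $(\mathcal A,\mathcal B_S)$ used in the proof of statement 3. Its controllable subspace is contained in the image of $[A-cI\ \ B]$, which has dimension at most $\nu_0+|S|$. ∎

*Proof of Corollary 9.* In the underlying undirected graph, edges occur independently with probability at most $2c/n$. The expected number of cycles of length $k$ is thus at most $(2c)^k$. For a small enough constant $\gamma=\gamma(c)>0$, the expected number of cycles shorter than $\gamma\log n$ is $O(n^{1/3})$. Also, $\mathbb E\beta\le c^2/2$.

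By Markov's inequality, with probability tending to one there are at most $\sqrt n$ such cycles and $\beta\le\sqrt n$. Taking one node from each short cycle as the set $X$ gives $\kappa=O(n/\log n)$. Now apply Corollary 8 with $L=\lceil\sqrt{\log n}\,\rceil$. ∎

## VII. Conclusions

We have bounded the loss of controllability that special weights can cause, in terms of the short cycles of the network. On locally tree-like networks with few two-way links, two matching numbers determine the worst-case Hautus rank up to $o(n)$. On the same networks, the driver nodes of a maximum matching, with $o(n)$ additions, control all but $o(n)$ dimensions for every admissible choice of weights. The much larger leader sets that exact strong structural controllability can demand are therefore needed only for a vanishing fraction of the state space.

Some questions remain open. Our lower bounds on $d(S)$ hold for all patterns, but the corresponding upper bounds require few two-way links and a diagonal that admits a multiple of the identity. We have not determined $d(S)$ asymptotically without these assumptions. We also do not know whether the factor $L$ in Theorem 6 is necessary. Removing it would reduce the combined error in Corollary 8, for $\beta=0$, from order $\sqrt{n\kappa}$ to order $\kappa$.
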